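\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lM}{\underline{\mathcal{M}}}
\newcommand{\uM}{\overline{\mathcal{M}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\QSTAB}{QSTAB}

\begin{document}
\title{Identifying Behavioral Types without Testable Restrictions: Convex Theories and Perfect Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analyst observes one vector of aggregate choice shares, generated by finitely many types choosing among finitely many alternatives. She knows only that the matrix of type-level choice probabilities lies in a given compact convex set, her theory. We determine which such theories identify the type distribution while placing no restriction on the data. They are the \emph{proportional} theories: each type has an alternative that no other type chooses, the relative propensities of the types to choose each alternative are known (up to pooling alternatives with the same propensities), and the levels are free. A proportional theory gives a unique type distribution for every positive share vector. Every other compact convex theory that fits all data generically leaves a continuum of type distributions. We apply this to the type-state model of Kops, Manzini, Mariotti and Pasichnichenko with an unknown state distribution. A pattern of possible choices supports an identifying and untestable type-state model if and only if each type has an exclusive alternative, the graph joining alternatives that share a type is perfect, and each of its cliques shares a type. We also list the type-state models in which every positive share vector comes from exactly one pair of type and state distributions.\\
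\textbf{JEL codes:} C14, C25, D91\\
\textbf{Keywords:} stochastic choice, behavioral types, exact identification, coarsening at random, perfect graphs.
\end{abstract}

\section{Introduction}

Market shares mix the choices of people who decide in different ways. To learn how common each way of deciding is, an analyst has to assume something about how each type chooses. If she assumes too little, many populations explain the same shares. If she assumes too much, some shares cannot be explained at all. This paper asks which assumptions avoid both problems, so that any data the analyst may see point to exactly one population.

Consider a market with two types of consumer and three products. Each type has a niche product that the other never buys, and both may buy a mass product. The analyst must decide how to attribute the sales of the mass product. With no further assumption, every attribution is possible. If she specifies the probability with which each type buys the mass product, almost all data will contradict her. If she assumes only that the two probabilities are equal, she can fit any data, and the types must be in the same ratio as the sales of their niche products. What takes the place of this last assumption in a general market, and are there assumptions of a different kind that work as well?

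We study this question in the framework of Kops, Manzini, Mariotti and Pasichnichenko \cite{KMMP}, henceforth KMMP. The shares $p$ of $n$ alternatives satisfy
\begin{equation}
p=M\pi,\label{eq:model}
\end{equation}
where $\pi$ is the distribution of $r$ types and the columns of $M$ are their choice probabilities. In KMMP's \emph{type-state model}, choice is a known deterministic function of the type and of an unobserved state drawn independently of the type. Thus
\begin{equation}
M=\sum_{a\in A}f(a)M^{a},\label{eq:ts}
\end{equation}
where $f$ is the state distribution and each $M^a$ is a $0$--$1$ matrix. KMMP's results for a single choice occasion concern the linear independence of the columns of $M$, which is what is needed to recover $\pi$ once $M$ is given. To recover $M$ too, they use three occasions. We keep a single occasion and treat $M$, or $f$, as unknown.

A \emph{theory} will be any compact convex set of matrices $M$. Type-state models are theories, and so is any consistent list of linear equations and weak inequalities on choice probabilities. A theory is \emph{irrefutable} if it fits every share vector. It is \emph{exactly identified} if every positive share vector is consistent with exactly one type distribution. We obtain three results.

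First, there is only one way to be exactly identified (Theorem \ref{thm:convex}). Each type must have an alternative of its own. Up to the pooling of equivalent alternatives, the theory must fix the ratios of the entries within each row of $M$ and leave the scale of the rows free. Moreover, there is no middle ground: any other irrefutable theory generically leaves a continuum of type distributions. So a convex theory that achieves generic identification in any other way has testable implications.

Second, we characterize the exactly identified type-state models (Theorem \ref{thm:perfect}). Join two alternatives whenever some type can choose both. The main requirement is that this graph be \emph{perfect}, and the states then correspond, up to equivalent alternatives, to its maximal stable sets. For example, a natural model of locally appealing products is exactly identified when types lie on a line. When they lie on a circle and products appeal to adjacent pairs, it is exactly identified if and only if the number of types is even.

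Third, we ask when every positive share vector comes from exactly one pair $(\pi,f)$ (Theorem \ref{thm:joint}). This happens only in what we call promotion models. Each type has a default, each state but one promotes a product, and each type takes either its default or the promoted product. One type takes every promoted product, and the responses of the others are arbitrary.

\subsection{Related literature}

Dardanoni \emph{et al.} \cite{DMMT} identify a distribution of cognitive types from aggregate choices from one menu, and KMMP develop the abstract framework used here. Barseghyan \emph{et al.} \cite{BCMT} impose little structure on unobserved choice sets and obtain partial identification. These papers start from a model and ask what it identifies. We fix the identification property and characterize the models that have it.

The closest earlier work is in statistics. Models that identify without restricting the observed distribution are called nonparametrically saturated (Robins \cite{Robins}), and several have been constructed for missing data; see, for example, Sadinle and Reiter \cite{SR}. Saki and Faghihi \cite{SF} study what saturation forces within graphical missing-data models. The basic saturated model is \emph{coarsening at random} (Heitjan and Rubin \cite{HR}). In our terms, it says that all types who can choose an alternative do so with the same probability. Gill, van der Laan and Robins \cite{GLR} show that on a finite space it fits any data, and Cator \cite{Cator} and Jaeger \cite{Jaeger} examine its testability and its variants. Part (i) of our Theorem \ref{thm:convex} is a weighted form of the result in \cite{GLR}, proved by the same likelihood argument, and we do not claim it as new. Our contribution is the converse, part (ii), which starts from an arbitrary compact convex theory and derives the multiplicative form. We know of no earlier result of this kind.

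Theorem \ref{thm:perfect} combines this converse with Chv\'atal's \cite{Chvatal} polyhedral description of perfect graphs. It has two precursors. It is known that some coarsening-at-random mechanisms cannot be generated by an independent random partition, and Gill and Gr\"unwald \cite{GG} describe the extreme mechanisms. Csisz\'ar \emph{et al.} \cite{CKLMS} show that a graph is perfect exactly when every distribution on its vertices is the coordinatewise product of a mixture of cliques and a mixture of stable sets. Once the multiplicative form is granted, the appearance of perfect graphs here is closely related to their theorem. Finally, the models in Theorem \ref{thm:joint} include discrete independent censoring, the classical example of an untestable identifying assumption (Tsiatis \cite{Tsiatis}).

\section{Framework and definitions}

Let $T$ be a set of $r$ types and $X$ a set of $n$ alternatives. We write $\Delta(T)$ and $\Delta(X)$ for the probability simplices, $e_t\in\R^T$ for the unit vectors, and $\one$ for a vector of ones. A vector is \emph{positive} if all its entries are. A \emph{choice matrix} is a nonnegative $n\times r$ matrix $M$ whose columns sum to one. Its entry $M(x,t)$ is the probability that type $t$ chooses $x$. Row $x$ is denoted $M_x\in\R^T$, and $M_C=\sum_{x\in C}M_x$ for $C\subseteq X$.

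\begin{defn}
A \emph{theory} is a nonempty compact convex set $\cM$ of choice matrices. The \emph{identified set} at $p\in\Delta(X)$ is
\[
\Pi(p)=\{\pi\in\Delta(T):p=M\pi\text{ for some }M\in\cM\}.
\]
The theory is \emph{irrefutable} if $\Pi(p)\neq\varnothing$ for all $p\in\Delta(X)$. It is \emph{exactly identified} if $\Pi(p)$ is a singleton for all positive $p\in\Delta(X)$.
\end{defn}

The set of share vectors that a theory fits is compact. Hence an exactly identified theory is irrefutable, and a theory that is not irrefutable is rejected by an open set of share vectors.

Adapting KMMP's possibility relation, we say that $t$ is \emph{possible} at $x$, written $t\wedge x$, if $M(x,t)>0$ for some $M\in\cM$. The \emph{audience} of $x$ is $T_x=\{t:t\wedge x\}$, and $x$ is \emph{exclusive} to $t$ if $T_x=\{t\}$. In an irrefutable theory all audiences are nonempty.

The parameter space $\Theta$ consists of the pairs $(\pi,M)$ with $\pi\in\Delta(T)$ positive and $M$ in the relative interior of $\cM$. A property holds \emph{generically} if it holds on $\Theta$ outside the zero set of a polynomial that does not vanish identically on $\Theta$.

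\section{Characterizing exact identification}

We begin by describing the theories that will turn out to be exactly identified. A \emph{profile system} $k$ assigns to each alternative $x$ a vector $k_x\in\Delta(T)$, in such a way that every unit vector $e_t$ is assigned to at least one alternative. The profile $k_x$ records the relative propensities of the types to choose $x$. The admissible \emph{levels} form the polytope
\[
G(k)=\Big\{g\in\R_+^X:\sum_{x\in X}g(x)k_x=\one\Big\}.
\]
Each $g\in G(k)$ defines a choice matrix $M[g]$ with rows $g(x)k_x$. Let
\[
\lM(k)=\{M[g]:g\in G(k)\}.
\]
Alternatives with the same profile form a \emph{class} $C$, whose profile we denote by $k_C$. If proportionality is imposed only on the total probability of each class, we obtain the larger theory
\[
\uM(k)=\{\text{choice matrices }M:M_C\text{ is a multiple of }k_C\text{ for every class }C\}.
\]

\begin{defn}
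A theory $\cM$ is \emph{proportional} if $\lM(k)\subseteq\cM\subseteq\uM(k)$ for some profile system $k$.
\end{defn}

The two bounds coincide when all profiles are distinct. In general they differ only in how the types may divide their choices within a class.

\begin{thm}\label{thm:convex}
Let $\cM$ be a nonempty compact convex set of choice matrices.

(i) If $\cM$ is proportional, with profile system $k$, then for every positive $p$ the set $\Pi(p)$ consists of the unique maximizer on $\Delta(T)$ of
\[
\ell_p(\pi)=\sum_{x\in X}p(x)\log\langle k_x,\pi\rangle.
\]

(ii) If $\cM$ is irrefutable and not proportional, then for generic $(\pi,M)$ the set $\Pi(M\pi)$ contains a nonconstant curve.

In particular, $\cM$ is exactly identified if and only if it is proportional.
\end{thm}
\begin{proof}
See Appendix \ref{app:convex}.
\end{proof}

For irrefutable theories, then, the usual grades of identification coincide. If $\pi$ is determined up to finitely many values on some open set of parameters, it is determined uniquely at every positive share vector, by a concave program.

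The idea behind part (ii) is to count dimensions on the boundary of the simplex. The data have $n-1$ degrees of freedom and $\pi$ has $r-1$. Identification therefore allows the unknown matrix to move the shares in at most $n-r$ directions. An irrefutable theory must also explain all data in which a given alternative $z$ is never chosen. With so few directions available, it cannot do so by declaring some types absent, unless $z$ is the only exclusive alternative of a type. It must instead contain matrices under which nobody chooses $z$, and these form a smaller theory with the same properties. Induction on the number of alternatives yields a matrix under which the types choose distinct alternatives, together with $n-r$ matrices that each bring in one more alternative. These use up all available directions and determine the profiles.

\begin{example}\label{ex:two}
In the market described in the introduction, let $\theta_i$ be the probability that type $t_i$ buys the mass product $y$:
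\[
M=\bordermatrix{~&t_1&t_2\cr x_1&1-\theta_1&0\cr x_2&0&1-\theta_2\cr y&\theta_1&\theta_2\cr}.
\]
A theory is a compact convex set of points $(\theta_1,\theta_2)$ in the unit square. Among theories with this possibility relation, the exactly identified ones are the segments that start at the origin and cross the interior of the square to its boundary. The diagonal gives $\pi(t_1)=p(x_1)/(p(x_1)+p(x_2))$. The whole square gives only $p(x_1)\leq\pi(t_1)\leq p(x_1)+p(y)$.
\end{example}

\begin{rem}\label{rem:convex}
Convexity cannot be dropped. In Example \ref{ex:two}, take the curve $(\theta_1,\theta_2)=(\theta,\theta^2)$ with $\theta\in[0,1]$. A positive $p$ is consistent with $\theta$ if and only if $\theta<1$ and
\[
\frac{p(x_1)}{1-\theta}+\frac{p(x_2)}{1-\theta^2}=1,
\]
in which case the two summands are the type shares. The left side increases from a value below one to infinity. So there is exactly one solution, although the ratio $\theta_2/\theta_1$ is not fixed.
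\end{rem}

\section{The type-state framework}

A type-state model consists of a finite set $A$ of states and a choice function $c_t:A\to X$ for each type. Let $M^a(x,t)=1$ if $c_t(a)=x$ and $M^a(x,t)=0$ otherwise. As $f$ ranges over $\Delta(A)$, the matrices in Equation \eqref{eq:ts} form a theory, and we call the model irrefutable or exactly identified when this theory is. We assume that every alternative is chosen by some type in some state.

\subsection{Exact identification of the type distribution}

\begin{defn}
The \emph{overlap graph} $H$ has vertex set $X$. Two distinct alternatives are adjacent if their audiences intersect.
\end{defn}

A \emph{clique} is a set of pairwise adjacent vertices, and a \emph{stable set} is a set of pairwise nonadjacent vertices. Here a stable set is an assortment of products no two of which compete for the same type. A graph is \emph{perfect} if, in each induced subgraph, the chromatic number equals the size of the largest clique. Equivalently, neither the graph nor its complement has an induced cycle of odd length at least five (Chudnovsky \emph{et al.} \cite{CRST}).

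\begin{thm}\label{thm:perfect}
A type-state model with unknown state distribution is exactly identified if and only if the following conditions hold:

(i) Every type has an exclusive alternative.

(ii) The overlap graph $H$ is perfect, and for each clique of $H$ some type is possible at all members of the clique.

(iii) Each maximal stable set of $H$ is the set of alternatives chosen in some state.

(iv) If $x$ is chosen in state $a$, then in that state every type in $T_x$ chooses an alternative with audience $T_x$.

If the model is irrefutable and one of these conditions fails, then $\Pi(M\pi)$ generically contains a nonconstant curve.
\end{thm}
\begin{proof}
See Appendix \ref{app:perfect}.
\end{proof}

Conditions (i) and (ii) concern only the possibility relation. The first strengthens KMMP's requirement of a matching between types and alternatives: no other type may be possible at the matched alternative. Conditions (iii) and (iv) then describe the states. Whatever its intended meaning, a state must act as if it put a noncompeting assortment on offer, with each type taking the one product that suits it. The only freedom is to substitute among products with the same audience.

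\begin{cor}\label{cor:relation}
Let $\wedge$ be a relation between types and alternatives in which all audiences are nonempty. There is an exactly identified type-state model with possibility relation $\wedge$ if and only if $\wedge$ satisfies conditions (i) and (ii) of Theorem \ref{thm:perfect}. If all audiences are distinct, this model is unique up to renaming and repeating states.
\end{cor}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

Every perfect graph occurs in this classification. Take its vertices as alternatives and its maximal cliques as types, each type being possible at its own vertices. Then add one exclusive alternative for each type. The neighbors of each new vertex form a clique, so the enlarged graph is still perfect, and conditions (i) and (ii) hold.

If a relation satisfies (i) but not (ii), exactly identified theories with that relation still exist: take $\lM(k)$ for any profiles with $\supp k_x=T_x$. However, none of them can be written as a type-state model with an unrestricted state distribution.

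\subsection{Exact identification of both distributions}

The analyst may also care about the state distribution. Let $s=|A|$.

\begin{defn}
A type-state model is a \emph{promotion model} if there are a type $t_0$, a state $a_0$, and a listing of $X$ as $r+s-1$ distinct alternatives $x_t$ ($t\in T$) and $y_a$ ($a\neq a_0$), such that for all $t\in T$ and $a\neq a_0$,
\[
c_t(a_0)=x_t,\qquad c_t(a)\in\{x_t,y_a\},\qquad c_{t_0}(a)=y_a.
\]
\end{defn}

Here $x_t$ is the default of type $t$, and $y_a$ is the product promoted in state $a$. Nothing is promoted in state $a_0$, and type $t_0$ responds to every promotion.

\begin{thm}\label{thm:joint}
For a type-state model, the following are equivalent:

(i) Every positive $p$ is generated by exactly one pair $(\pi,f)\in\Delta(T)\times\Delta(A)$.

(ii) The model is irrefutable and $n\geq r+s-1$.

(iii) The model is a promotion model.
\end{thm}
\begin{proof}
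See Appendix \ref{app:joint}.
\end{proof}

The inequality in (ii) says only that there are no more parameters than independent shares. When the audiences of the promoted products are nested, a promotion model is a model of independent right censoring, with the type as the lifetime and the state as the censoring time. Nesting is not needed, however. All $2^{(r-1)(s-1)}$ ways of specifying the remaining responses give exact identification.

\begin{example}
The following table lists $c_t(a)$ for a promotion model whose audiences are not nested:
\[
\bordermatrix{~&a_0&a_1&a_2\cr t_0&x_0&y_1&y_2\cr t_1&x_1&y_1&x_1\cr t_2&x_2&x_2&y_2\cr}.
\]
Write $\pi_i=\pi(t_i)$. Given positive shares, $\pi$ maximizes
\[
\sum_{i=0}^{2}p(x_i)\log\pi_i+\sum_{i=1}^{2}p(y_i)\log(\pi_0+\pi_i),
\]
and $f(a_i)=p(y_i)/(\pi_0+\pi_i)$ for $i=1,2$.
\end{example}

\section{Applications}

\subsection{Products with local appeal}

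Let the types be locations $1,\dots,r$. Each type has an exclusive niche product, and there are also mass products that suit several types. A state puts on offer a set of mass products with disjoint audiences, and every such set, including the empty one, is a state. A consumer buys the offered mass product that suits her if there is one, and her niche product otherwise. Conditions (i), (iii) and (iv) of Theorem \ref{thm:perfect} hold by construction.

Suppose first that the locations lie on a line and that all audiences are intervals. Interval graphs are perfect (see Golumbic \cite{Golumbic}), and pairwise intersecting intervals have a common point. The model is therefore exactly identified, whatever the intervals are.

Suppose instead that $r\geq3$ locations lie on a circle, with one mass product $y_t$ for each adjacent pair $\{t,t+1\}$. The mass products induce a cycle of length $r$ in $H$. If $r$ is even, condition (ii) holds. If $r=3$, they form a clique with no common type. If $r\geq5$ is odd, $H$ is not perfect. So the model is exactly identified if and only if $r$ is even.

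For odd $r$, positive data that fit the model still determine $\pi$ (Lemma \ref{lem:prop}(b) in the Appendix), but some data do not fit. If $h_t$ is the probability that $y_t$ is on offer, then $p(y_t)=(\pi(t)+\pi(t+1))h_t$ and $\sum_th_t\leq(r-1)/2$. The Cauchy--Schwarz inequality gives the testable restriction
\[
\sum_{t=1}^{r}\sqrt{p(y_t)}\leq\sqrt{r-1}.
\]
It is violated when the mass products have equal shares and nearly exhaust the market.

\subsection{A type that may choose anything}

Many behavioral models include a type that is possible at every alternative. Examples are the fully random type in KMMP's model of incomplete preferences and the type that attends to both features in their example of choice over characteristics. When such a type is present and $r\geq2$, the other types have no exclusive alternative, so no theory with this possibility relation is proportional.

By Theorem \ref{thm:convex}, any such compact convex theory either is rejected by an open set of share vectors or generically leaves a continuum of type distributions. This holds however many alternatives there are, and whatever linear restrictions are placed on the choices of the types.

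\section{Concluding remarks}

With a single share vector and a compact convex theory, identification without testable restrictions requires exclusive alternatives and known relative propensities. If choice must also be deterministic given an independent state, the types in the audience of an alternative must have equal propensities, and the overlap graph must be perfect.

We have not classified the theories that identify the type distribution while restricting the data, such as the odd circle above. Nor do the results cover nonconvex sets of matrices, where Remark \ref{rem:convex} shows that other exactly identified models exist. A natural case to study next is that of a state made up of several independent components with unknown distributions.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:convex}}\label{app:convex}

For $Y\subseteq X$, let $\cM|_Y$ be the set of matrices in $\cM$ whose rows outside $Y$ are zero. This is a face of $\cM$. When it is nonempty, we regard it as a theory with alternatives $Y$.

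Parts (a) and (b) of the first lemma prove part (i) of the theorem. Their proof follows \cite{GLR}.

\begin{lem}\label{lem:prop}
Let $k$ be a profile system and let $p\in\Delta(X)$ be positive.

(a) The function $\ell_p$ has a unique maximizer $\hat\pi$ on $\Delta(T)$. It is positive, and $p=M[g]\hat\pi$ for some positive $g\in G(k)$.

(b) If $p=M\pi$ with $M\in\uM(k)$ and $\pi\in\Delta(T)$, then $\pi=\hat\pi$.

(c) If $\cM\subseteq\uM(k)$ is an irrefutable theory, then $\cM|_{\supp g}=\{M[g]\}$ for every vertex $g$ of $G(k)$. Consequently $\lM(k)\subseteq\cM$.
\end{lem}
\begin{proof}
(a) Every $e_t$ is a profile, so $\ell_p$ is strictly concave on the positive vectors and tends to $-\infty$ at the boundary of $\Delta(T)$. It therefore has a unique maximizer, which is the only positive point of $\Delta(T)$ at which the gradient is a multiple of $\one$. The inner product of the gradient with $\pi$ is always one, so this condition reads
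\begin{equation}
\sum_{x\in X}\frac{p(x)}{\langle k_x,\pi\rangle}\,k_x=\one.\label{eq:foc}
\end{equation}
Take $g(x)=p(x)/\langle k_x,\hat\pi\rangle$.

(b) Write $M_C=g_Ck_C$ for each class $C$. Then $g_C\langle k_C,\pi\rangle=\sum_{x\in C}p(x)>0$. Applied to the class with profile $e_t$, this gives $\pi(t)>0$. The left side of \eqref{eq:foc} equals $\sum_Cg_Ck_C=\sum_xM_x=\one$, so $\pi=\hat\pi$.

(c) Let $g$ be a vertex. Fix a positive $\pi\in\Delta(T)$ and, by (a), a positive $g^0\in G(k)$. For $\varepsilon\in(0,1)$, the vector $p_\varepsilon=M[(1-\varepsilon)g+\varepsilon g^0]\pi$ is positive. By irrefutability, $p_\varepsilon=N_\varepsilon\pi_\varepsilon$ for some $N_\varepsilon\in\cM$ and $\pi_\varepsilon\in\Delta(T)$. Applying (b) to both representations gives $\pi_\varepsilon=\pi$. A limit point $N\in\cM$ of $N_\varepsilon$ as $\varepsilon\to0$ satisfies $N\pi=M[g]\pi$. Since $\pi$ is positive, $N\in\cM|_{\supp g}$, so this set is nonempty.

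Because $g$ is a vertex, the vectors $k_x$ with $x\in\supp g$ are linearly independent. In particular, each class meets $\supp g$ at most once. Every matrix in $\cM|_{\supp g}$ is therefore of the form $M[g']$ with $g'\in G(k)$ and $\supp g'\subseteq\supp g$, and independence gives $g'=g$. The last assertion follows by convexity.
\end{proof}

We record two facts about a proportional theory with profile system $k$. The first is that
\begin{equation}
T_x=\supp k_x\quad\text{for all }x.\label{eq:aud}
\end{equation}
One inclusion holds because $G(k)$ contains a positive vector, and the other because $0\leq M_x\leq M_C$ for the class $C$ of $x$. Thus $x$ is exclusive to $t$ exactly when $k_x=e_t$.

For the second, let $(x_t)_{t\in T}$ be distinct alternatives. Their \emph{base matrix} $E$ is the choice matrix under which each $t$ chooses $x_t$ with certainty. For an alternative $y$ not among them, a \emph{$y$-deviation} is a choice matrix with nonzero row $y$ under which each $t$ chooses only $x_t$ or $y$. Then:
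\begin{itemize}
\item[($*$)] If a theory is proportional and $k_{x_t}=e_t$ for all $t$, it contains $E$ and a $y$-deviation for each of its other alternatives $y$.
\end{itemize}
For $E$, use the levels $g(x_t)=1$. For a $y$-deviation, use $g(y)=1$ and $g(x_t)=1-k_y(t)$. In both cases all other levels are zero.

We turn to part (ii). For a theory $\cN$ and $\pi\in\Delta(T)$, put
\[
L_\pi(\cN)=\spn\{M\pi:M\in\cN\},\qquad d(\cN)=\max_{\pi\in\Delta(T)}\dim L_\pi(\cN).
\]
The dimension of $L_\pi(\cN)$ is the rank of a matrix whose entries are linear in $\pi$. So the maximum is attained outside a proper subvariety, and in particular at some positive $\pi$.

Consider $\Phi(\pi,M)=M\pi$ with $M$ ranging over the affine hull of $\cN$. Its differential is $(u,V)\mapsto Mu+V\pi$, where the entries of $u$ sum to zero and $V\in\spn(\cN-\cN)$. The vectors $V\pi$ are exactly the elements of $L_\pi(\cN)$ whose entries sum to zero. They form a space of dimension $\dim L_\pi(\cN)-1$.

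\begin{lem}\label{lem:curve}
If $d(\cM)>n-r+1$, then $\Pi(M\pi)$ generically contains a nonconstant curve.
\end{lem}
\begin{proof}
At a generic point of $\Theta$, we have $\dim L_\pi(\cM)=d(\cM)$, and the rank of the differential of $\Phi$ is maximal, hence locally constant. At such a point the linear map $(u,V)\mapsto(u,Mu+V\pi)$ has rank $(r-1)+(d(\cM)-1)\geq n$. Its second component has rank at most $n-1$. So there is a pair $(u,V)$ with $Mu+V\pi=0$ and $u\neq0$. By the constant rank theorem, it is the velocity of a curve in $\Theta$ through $(\pi,M)$ along which $\Phi$ is constant. The type distribution varies along this curve.
\end{proof}

Call a theory \emph{tight} if it is irrefutable and $d(\cM)\leq n-r+1$. Since $d(\cM)\geq1$, a tight theory has $n\geq r$. By Lemma \ref{lem:curve}, part (ii) will follow once we show that tight theories are proportional.

\begin{lem}\label{lem:null}
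Let $Z\subseteq X$ and $T'\subseteq T$ be nonempty. Let $\cN$ be a theory with $\dim L_\pi(\cN)\leq|Z|-|T'|$ for all $\pi\in\Delta(T)$ with support $T'$. Then the points of $\Delta(Z)$ of the form $M\pi$, with $M\in\cN$ and $\supp\pi=T'$, form a null subset of $\Delta(Z)$.
\end{lem}
\begin{proof}
Restrict $\Phi$ to distributions with support $T'$ and matrices in the affine hull of $\cN$, and compose it with an affine projection onto the affine hull of $\Delta(Z)$. The differential has rank at most $(|T'|-1)+(|Z|-|T'|-1)=|Z|-2$ everywhere, while the target has dimension $|Z|-1$. By Sard's theorem the image is null.
\end{proof}

An alternative is \emph{indispensable} if it is the only alternative exclusive to some type. Otherwise it is \emph{removable}.

\begin{lem}\label{lem:remove}
If $\cM$ is tight and $z$ is removable, then $\cM|_{X\setminus\{z\}}$ is a tight theory on $X\setminus\{z\}$.
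\end{lem}
\begin{proof}
Put $Z=X\setminus\{z\}$. This set is nonempty, since $n=1$ would force $r=1$ and make $z$ indispensable. Consider the share vectors $p$ with support $Z$ that can be written as $M\pi$ with $M\in\cM$ and $\supp\pi=T'$, for a fixed $T'\neq T$. We claim that they form a null subset of $\Delta(Z)$.

If $|T'|\leq r-2$, then $d(\cM)\leq n-r+1\leq|Z|-|T'|$, and Lemma \ref{lem:null} applies to $\cM$.

Let $T'=T\setminus\{t\}$, and suppose that at least one such $p$ exists. No alternative in $Z$ is exclusive to $t$, since it would have share zero. As $z$ is removable, it is not exclusive to $t$ either. The audience of $z$ is nonempty, so it meets $T'$. Every matrix $M$ in a representation of the kind considered belongs to the theory
\[
\cN=\{M\in\cM:M(z,t')=0\text{ for all }t'\in T'\}.
\]
For any $\pi$ with support $T'$, all vectors in $L_\pi(\cN)$ vanish at $z$, while some vector in $L_\pi(\cM)$ does not. Hence $\dim L_\pi(\cN)\leq n-r=|Z|-|T'|$, and Lemma \ref{lem:null} applies to $\cN$. This proves the claim.

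Since $\cM$ is irrefutable, almost every $p\in\Delta(Z)$ therefore equals $M\pi$ with $M\in\cM$ and $\pi$ positive. This forces $M\in\cM|_Z$. So $\cM|_Z$ is nonempty and, by compactness, irrefutable on $Z$. Finally, for positive $\pi$ the space $L_\pi(\cM|_Z)$ is a proper subspace of $L_\pi(\cM)$, again by looking at coordinate $z$. Thus $d(\cM|_Z)\leq n-r=|Z|-r+1$.
\end{proof}

\begin{lem}\label{lem:dev}
Let $\cM$ be tight and let $Y=\{x_t:t\in T\}$ consist of $r$ distinct alternatives. If $\cM$ contains their base matrix $E$ and a $y$-deviation $D^y$ for each $y\notin Y$, then $\cM$ is proportional.
\end{lem}
\begin{proof}
Set $k_{x_t}=e_t$, and for $y\notin Y$ let $k_y$ be row $y$ of $D^y$, scaled to sum to one. Then $k$ is a profile system, and $E$ and all the $D^y$ belong to $\lM(k)$.

Fix a positive $\pi\in\Delta(T)$. The $n-r+1$ vectors $E\pi$ and $D^y\pi$ are linearly independent, because $E\pi\neq0$ and only $D^y\pi$ is nonzero at $y$. By tightness they span $L_\pi(\cM)$. So for each $M\in\cM$, the vector $M\pi$ is a linear combination of them. The coefficients sum to one, since all these vectors are probability vectors. Each of the spanning vectors satisfies \eqref{eq:foc} when put in place of $p$, and hence so does $M\pi$. Collecting terms by class,
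\begin{equation}
\sum_C\frac{\langle M_C,\pi\rangle}{\langle k_C,\pi\rangle}\,k_C=\one.\label{eq:rational}
\end{equation}

By homogeneity, \eqref{eq:rational} holds for all positive $\pi\in\R^T$, so it is an identity of rational functions on $\R^T$. The profiles $k_C$ are distinct probability vectors, so the hyperplanes $\langle k_C,\pi\rangle=0$ are distinct. Fix $C$, multiply \eqref{eq:rational} by $\langle k_C,\pi\rangle$, and let $\pi$ tend to a point that lies on the hyperplane of $C$ and on no other. We find that $\langle M_C,\pi\rangle=0$ at that point. Such points are dense in the hyperplane, so $M_C$ is a multiple of $k_C$. Thus $\cM\subseteq\uM(k)$, and Lemma \ref{lem:prop}(c) gives $\lM(k)\subseteq\cM$.
\end{proof}

\begin{lem}\label{lem:tight}
Every tight theory is proportional.
\end{lem}
\begin{proof}
Fix $T$ and use induction on $n$. Suppose first that no alternative is removable. Each type has at most one indispensable alternative and $n\geq r$, so $n=r$ and each type has exactly one possible alternative. Then $\cM$ consists of a single base matrix, and Lemma \ref{lem:dev} applies.

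Now let $z$ be removable. By Lemma \ref{lem:remove}, $\cM|_{X\setminus\{z\}}$ is tight. Hence $n\geq r+1$, and this smaller theory is proportional by induction. For each $t$, choose an alternative $x_t\neq z$ that is exclusive to $t$ in the smaller theory. If $t$ has an indispensable alternative in $\cM$, choose that one. This is allowed because, in passing to the smaller theory, audiences can only shrink and remain nonempty.

Let $Y=\{x_t:t\in T\}$, with base matrix $E$. Every alternative outside $Y$ is removable in $\cM$. By \eqref{eq:aud} and ($*$), applied to the smaller theory, $\cM$ contains $E$ and a $y$-deviation for each $y\notin Y\cup\{z\}$. Exclusivity in the smaller theory also gives
\begin{equation}
\cM|_Y=\{E\}.\label{eq:single}
\end{equation}
By Lemma \ref{lem:dev}, it remains to find a $z$-deviation in $\cM$.

\medskip
\emph{Case 1: $n\geq r+2$.} Choose $w\notin Y\cup\{z\}$. It is removable, so $\cM|_{X\setminus\{w\}}$ is proportional by Lemma \ref{lem:remove} and induction. Let $k'$ be its profile system, and note that $E\in\uM(k')$.

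In each class $C$ of $k'$ that meets $Y$, select one member of $C\cap Y$. Form the matrix that has row $E_C$ at the selected member of each such class, and zero rows elsewhere. It belongs to $\lM(k')$, hence to $\cM$, and its rows outside $Y$ are zero. By \eqref{eq:single} it equals $E$. So no class meets $Y$ twice, and $E\in\uM(k')$ now implies $k'_{x_t}=e_t$ for all $t$. By ($*$), $\cM|_{X\setminus\{w\}}$ contains a $z$-deviation.

\medskip
\emph{Case 2: $n=r+1$.} For each removable $w$, the theory $\cM|_{X\setminus\{w\}}$ is proportional and has $r$ alternatives. So it contains a matrix $E^w$ that assigns the types bijectively to $X\setminus\{w\}$. Fix a positive $\pi\in\Delta(T)$. Since $d(\cM)\leq2$, the probability vectors $E^w\pi$ lie on one line. The vector $E^w\pi$ vanishes at $w$ and nowhere else, so these vectors are distinct and none lies between two others. Hence at most two alternatives are removable.

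Any indispensable $x_t$ is exclusive in $\cM$, and it is exclusive to $t$ because $E\in\cM$. If $z$ is the only removable alternative, this applies to every $x_t$, and any matrix in $\cM$ with nonzero row $z$ is a $z$-deviation. Such a matrix exists by irrefutability. Otherwise the removable alternatives are $z$ and a single $x_t$. Then $E^{x_t}$ must assign each $t'\neq t$ to $x_{t'}$, and so it assigns $t$ to $z$. It is a $z$-deviation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Part (i) follows from Lemma \ref{lem:prop}(a) and (b). If $\cM$ is irrefutable and not proportional, then $d(\cM)>n-r+1$ by Lemma \ref{lem:tight}, and Lemma \ref{lem:curve} gives (ii). For the last assertion, recall that an exactly identified theory is irrefutable. All its audiences are then nonempty, so $M\pi$ is positive throughout $\Theta$. This rules out the conclusion of (ii), so the theory is proportional.
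\end{proof}

\subsection{Proof of Theorem \ref{thm:perfect}}\label{app:perfect}

Let $\STAB(H)$ be the convex hull of the indicator vectors of the stable sets of $H$. Let $\QSTAB(H)$ be the set of $h\in\R_+^X$ whose sum over each clique is at most one. We use the theorem of Chv\'atal \cite{Chvatal}, which builds on work of Fulkerson and Lov\'asz: $H$ is perfect if and only if $\STAB(H)=\QSTAB(H)$.

\begin{proof}
We first assume (i) and make three observations. Let $k_x$ be the uniform distribution on $T_x$. By (i), this is a profile system. The substitution $h(x)=g(x)/|T_x|$ turns $G(k)$ into
\[
Q=\Big\{h\in\R_+^X:\sum_{x:\,t\wedge x}h(x)=1\text{ for all }t\in T\Big\}.
\]
The entry $(x,t)$ of $M[g]$ is then $h(x)$ if $t\wedge x$, and zero otherwise.

\medskip
\emph{Step 1: the $0$--$1$ points of $Q$ are the indicators of the maximal stable sets.} The indicator of $R$ lies in $Q$ if and only if the audiences of the members of $R$ partition $T$. Such a set is stable, and it is maximal because audiences are nonempty. Conversely, the audiences in a maximal stable set are disjoint. They cover $T$, since otherwise an exclusive alternative of an uncovered type could be added.

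\medskip
\emph{Step 2: all vertices of $Q$ are $0$--$1$ vectors if and only if (ii) holds.} Define $P$ like $Q$, with ``$\leq1$'' in place of ``$=1$''. The alternatives at which a given type is possible form a clique, so
\[
\STAB(H)\subseteq\QSTAB(H)\subseteq P.
\]
If every clique has a common type, the second inclusion is an equality. If a clique $K$ has none, then $|K|\geq2$, and its indicator divided by $|K|-1$ lies in $P$ but not in $\QSTAB(H)$. By Chv\'atal's theorem, (ii) is therefore equivalent to $P=\STAB(H)$.

If $P=\STAB(H)$, its face $Q$ has $0$--$1$ vertices. Conversely, suppose that $Q$ has $0$--$1$ vertices, so that $Q\subseteq\STAB(H)$ by Step 1. Any point of $P$ can be raised to a point of $Q$ by increasing the coordinates of exclusive alternatives. Subsets of stable sets are stable, so $\STAB(H)$ contains every nonnegative vector that lies below one of its points. Hence $P=\STAB(H)$.

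\medskip
\emph{Step 3: $\cM\subseteq\uM(k)$ if and only if (iv) holds.} A class $C$ consists of all alternatives with a given audience $S$. The vector $M^a_C$ is the indicator of the set of types that choose in $C$ in state $a$. It is a multiple of $k_C$ if and only if that set is empty or equal to $S$. Requiring this for all $a$ and $C$ is condition (iv), and $\uM(k)$ is convex.

\medskip
\emph{Sufficiency.} Assume (i)--(iv). By Steps 1 and 2, each vertex of $Q$ is the indicator of a maximal stable set $R$. In the state given by (iii), each type chooses the unique member of $R$ at which it is possible. The matrix of this state is the matrix associated with the vertex. So $\lM(k)\subseteq\cM$. By Step 3 the theory is proportional, and Theorem \ref{thm:convex} applies.

\medskip
\emph{Necessity.} An exactly identified model is proportional for some profile system $k$, and (i) follows from \eqref{eq:aud}. For each vertex $g$ of $G(k)$, Lemma \ref{lem:prop}(c) shows that $\{M[g]\}$ is a face of $\cM$. Hence $M[g]=M^a$ for some state $a$. Since $G(k)$ contains a positive vector, each $x$ lies in the support of some vertex. So $k_x$ is a multiple of a $0$--$1$ vector, and by \eqref{eq:aud} it is uniform on $T_x$.

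Steps 1--3 thus apply to $k$. The matrices associated with the vertices of $Q$ are state matrices, so these vertices are $0$--$1$ vectors, which gives (ii). Every $0$--$1$ point of $Q\subseteq[0,1]^X$ is a vertex, so Step 1 gives (iii). Step 3 gives (iv).

The final assertion follows from Theorem \ref{thm:convex}(ii).
\end{proof}

\subsection{Proof of Corollary \ref{cor:relation}}\label{app:cor}

\begin{proof}
Necessity is part of Theorem \ref{thm:perfect}. Given (i) and (ii), introduce one state for each maximal stable set $R$, in which each type chooses the unique member of $R$ at which it is possible. This is well defined by Step 1 above. Every alternative lies in a maximal stable set, so the model has possibility relation $\wedge$. It satisfies (iii) and (iv) by construction.

Now suppose that all audiences are distinct. In any exactly identified model with relation $\wedge$, condition (iv) says that an alternative chosen in a state is chosen by its whole audience. The audiences of the chosen alternatives then partition $T$, so every state is one of those just constructed. By (iii), all of them occur.
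\end{proof}

\subsection{Proof of Theorem \ref{thm:joint}}\label{app:joint}

\begin{proof}
$(i)\Rightarrow(ii)$: The model is irrefutable by compactness. Positive pairs $(\pi,f)$ generate positive shares. So the map $(\pi,f)\mapsto p$ is a continuous injection from an open set of dimension $r+s-2$ into a space of dimension $n-1$. Invariance of domain gives $n\geq r+s-1$.

\medskip
$(ii)\Rightarrow(iii)$: The polynomial map $(\pi,f)\mapsto p$ covers $\Delta(X)$, so $r+s-2\geq n-1$. Hence $n=r+s-1$. Since $d(\cM)\leq s=n-r+1$, the theory is tight. By Lemma \ref{lem:tight} and Theorem \ref{thm:convex}, it is exactly identified. By Theorem \ref{thm:perfect}, each type $t$ has an exclusive alternative $x_t$. These alternatives form a maximal stable set, so there is a state $a_0$ with $c_t(a_0)=x_t$ for all $t$.

The shares are
\[
p(x)=\sum_{(t,a):\,c_t(a)=x}\pi(t)f(a),
\]
so hypothesis (ii) is unchanged when types and states exchange roles. The same argument then gives, for each state $a$, an alternative $y_a$ chosen only in that state, and a type $t_0$ with $c_{t_0}(a)=y_a$ for all $a$.

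For $a\neq a_0$, the alternative $y_a$ differs from every $x_t$, because $x_t$ is chosen in state $a_0$. So the $x_t$ and the $y_a$ with $a\neq a_0$ are $r+s-1$ distinct alternatives, and they exhaust $X$. Finally, $c_t(a)$ cannot be $x_{t'}$ with $t'\neq t$, or $y_{a'}$ with $a'\neq a$. Thus $c_t(a)\in\{x_t,y_a\}$.

\medskip
$(iii)\Rightarrow(i)$: Each $x_t$ is exclusive to $t$. Take the uniform profiles $k$ and the polytope $Q$ of Appendix \ref{app:perfect}. A point of $Q$ is given by numbers $h(y_a)\geq0$, $a\neq a_0$, subject to
\[
h(x_t)=1-\sum_{a\neq a_0:\,c_t(a)=y_a}h(y_a)\geq0\qquad\text{for all }t.
\]
The constraint for $t_0$ is $\sum_{a\neq a_0}h(y_a)\leq1$, and it implies all the others. Setting $h(y_a)=f(a)$ therefore defines a bijection from $\Delta(A)$ to $Q$, and the matrix associated with $h$ is $\sum_af(a)M^a$. Hence $\cM=\lM(k)$. By Lemma \ref{lem:prop}, each positive $p$ is consistent with exactly one $\pi$, which is positive. The state distribution is then determined by $f(a)=p(y_a)/\sum_{t\in T_{y_a}}\pi(t)$ for $a\neq a_0$.
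\end{proof}

\begin{thebibliography}{99}

\bibitem{BCMT}Barseghyan, Levon, Maura Coughlin, Francesca Molinari, and Joshua C. Teitelbaum (2021) ``Heterogeneous Choice Sets and Preferences,'' \emph{Econometrica} 89: 2015--2048.

\bibitem{Cator}Cator, Eric A. (2004) ``On the Testability of the CAR Assumption,'' \emph{Annals of Statistics} 32: 1957--1980.

\bibitem{CRST}Chudnovsky, Maria, Neil Robertson, Paul Seymour, and Robin Thomas (2006) ``The Strong Perfect Graph Theorem,'' \emph{Annals of Mathematics} 164: 51--229.

\bibitem{Chvatal}Chv\'atal, Va\v{s}ek (1975) ``On Certain Polytopes Associated with Graphs,'' \emph{Journal of Combinatorial Theory, Series B} 18: 138--154.

\bibitem{CKLMS}Csisz\'ar, Imre, J\'anos K\"orner, L\'aszl\'o Lov\'asz, Katalin Marton, and G\'abor Simonyi (1990) ``Entropy Splitting for Antiblocking Corners and Perfect Graphs,'' \emph{Combinatorica} 10: 27--40.

\bibitem{DMMT}Dardanoni, Valentino, Paola Manzini, Marco Mariotti, and Christopher J. Tyson (2020) ``Inferring Cognitive Heterogeneity from Aggregate Choices,'' \emph{Econometrica} 88: 1269--1296.

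\bibitem{GG}Gill, Richard D. and Peter D. Gr\"unwald (2008) ``An Algorithmic and a Geometric Characterization of Coarsening at Random,'' \emph{Annals of Statistics} 36: 2409--2422.

\bibitem{GLR}Gill, Richard D., Mark J. van der Laan, and James M. Robins (1997) ``Coarsening at Random: Characterizations, Conjectures, Counter-Examples,'' in \emph{Proceedings of the First Seattle Symposium in Biostatistics}, Springer, New York; 255--294.

\bibitem{Golumbic}Golumbic, Martin C. (1980) ``Algorithmic Graph Theory and Perfect Graphs,'' Academic Press, New York.

\bibitem{HR}Heitjan, Daniel F. and Donald B. Rubin (1991) ``Ignorability and Coarse Data,'' \emph{Annals of Statistics} 19: 2244--2253.

\bibitem{Jaeger}Jaeger, Manfred (2005) ``Ignorability for Categorical Data,'' \emph{Annals of Statistics} 33: 1964--1981.

\bibitem{KMMP}Kops, Christopher, Paola Manzini, Marco Mariotti, and Illia Pasichnichenko (2026) ``Identifying Behavioral Types,'' \emph{arXiv}: 2602.10756.

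\bibitem{Robins}Robins, James M. (1997) ``Non-Response Models for the Analysis of Non-Monotone Non-Ignorable Missing Data,'' \emph{Statistics in Medicine} 16: 21--37.

\bibitem{SR}Sadinle, Mauricio and Jerome P. Reiter (2017) ``Itemwise Conditionally Independent Nonresponse Modelling for Incomplete Multivariate Data,'' \emph{Biometrika} 104: 207--220.

\bibitem{SF}Saki, Amir and Usef Faghihi (2026) ``The Permutation Model for Finite Missing-Data Tables,'' \emph{arXiv}: 2612.04829.

\bibitem{Tsiatis}Tsiatis, Anastasios (1975) ``A Nonidentifiability Aspect of the Problem of Competing Risks,'' \emph{Proceedings of the National Academy of Sciences} 72: 20--22.

\end{thebibliography}
\end{document}
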